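\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}_{d}}
\newcommand{\Fn}{\mathcal{F}_{n}}
\newcommand{\Sb}{\bar{\varSigma}_{w_{n}}}
\newcommand{\Sh}{\hat{\varSigma}_{w_{n}}}
\newcommand{\lam}{\underline{\lambda}_{n}}
\newcommand{\toP}{\overset{P}{\rightarrow}}
\newcommand{\tod}{\overset{d}{\rightarrow}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BL}{BL}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{On the Exact Rank Condition of Tail Index Regressions and the Accuracy of the Normal Approximation}
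\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gram matrix of a tail index regression typically degenerates as the threshold grows, and recent asymptotic theory restricts how fast its smallest eigenvalue may vanish. We replace this restriction by a necessary and sufficient condition. With a fixed number of regressors and negligible bias, the studentized estimator is asymptotically standard normal if and only if the largest leverage among the exceedances vanishes. No moments are assumed. For log-concave regressors, this holds if and only if the expected number of exceedances diverges, whatever the eigenvalues are. For Pareto tails, we also bound the total variation error of the normal approximation for every design and every dimension, with an absolute constant. With $p$ log-concave regressors and $k$ expected exceedances, the error has exact order $\min\{1,p/\sqrt{k}\}$.
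\end{abstract}

\section{Introduction}

Tail index regressions describe how the heaviness of the tail of an outcome, such as a financial loss or an insurance claim, changes with observed characteristics. The standard estimator is due to \citet{WangTsai}, who extended the estimator of \citet{Hill} to a log-linear index. In this paper, we determine exactly when the usual normal inference for this estimator is valid, and how accurate it is.

Let $X=(1,X_{1},\ldots,X_{p})'$ with $p\geq1$, and write $d=p+1$. The model is
\begin{equation}
\Pr(Y>y\mid X=x)=y^{-\alpha(x)}L(y;x),\qquad\alpha(x)=\exp(x'\theta^{*}),\qquad y\geq w_{n},\label{eq:model}
\end{equation}
where $L(\cdot;x)>0$ is slowly varying. The estimator $\hat{\theta}$ uses the $n_{0}$ observations above the threshold $w_{n}$. With $\Sh$ denoting their average Gram matrix, inference rests on
\begin{equation}
T_{n}\equiv\sqrt{n_{0}}\,\Sh^{1/2}(\hat{\theta}-\theta^{*})\tod N(0,\Id).\label{eq:clt}
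\end{equation}

\citet{WangTsai} derived a result of this form under high-level conditions on the standardized regressors. \citet{Yang} pointed out that the exceedances concentrate where $\alpha(x)$ is smallest, so that the minimum eigenvalue $\lam$ of $\Sb=\E(XX'\mid Y>w_{n})$ typically tends to zero. Theorem 2.5 of that paper establishes \eqref{eq:clt} for i.i.d.\ data, fixed $p$, $L=1$, and bounded conditional fourth moments, provided that
\begin{equation}
k_{n}\lam^{2}\to\infty,\qquad\text{where }k_{n}=n\Pr(Y>w_{n}).\label{eq:yang}
\end{equation}
In later work on specification tests, \citet[Section 4.2]{PengLiSong} allow a degenerate Gram matrix and a nonconstant $L$. Their rate condition requires the sample analogue of $k_{n}\lam\to\infty$. \citet{Sasaki} let $p$ grow in a sparse model, with $\lam$ bounded away from zero. All of these conditions are sufficient conditions.

We find that validity is decided by the leverages of the exceedances. The reason is that $\|T_{n}\|$ is unchanged by an invertible linear transformation of the regressors. The leverages share this invariance, while $\lam$ does not. Our results are the following.
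\begin{enumerate}
\item For fixed $p$ and negligible bias, \eqref{eq:clt} holds \emph{if and only if} the largest leverage tends to zero in probability. We need neither moments nor independence of the regressors. For i.i.d.\ data we give an equivalent condition on the population, which is the exact counterpart of \eqref{eq:yang}.
\item If the density of the regressors is log-concave up to a bounded factor, this condition reduces to $k_{n}\to\infty$. This covers Gaussian regressors and the bounded designs in Theorem 2.1 and Corollaries 2.2 and 2.3 of \citet{Yang}. No eigenvalue condition is needed, and \eqref{eq:clt} can hold even when $\hat{\theta}$ is inconsistent.
\item For Pareto tails, every design and every $p$, the total variation error in \eqref{eq:clt} is at most an absolute constant times the Euclidean norm of the vector of leverages. For log-concave regressors a matching lower bound holds. The approximation is then valid conditionally on the design \emph{if and only if} $p^{2}/k_{n}\to0$. For general $L$ we obtain a corresponding upper bound in a weaker metric.
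\end{enumerate}

The leverage condition goes back to \citet{Huber}, who showed that it is necessary and sufficient for least squares. Its sufficiency for M-estimators in fixed dimension is also classical; see \citet{YohaiMaronna}. What we add in the first result is the converse, for a nonlinear estimator with a random design, and the population criterion. The threshold in the third result parallels that of \citet{Portnoy} for exponential families. For maximum likelihood estimators of a scalar parameter, \citet{AnastasiouReinert} give bounded Wasserstein bounds, and \citet{BarnesDytso} prove convergence in relative entropy. Our proof combines the equivariance of location estimators \citep{Fisher} with Stein's method in the form given by \citet{Barbour} and \citet{Gotze}.

Section~\ref{sec:2} states the results. Section~\ref{sec:3} compares them with the eigenvalue conditions, and Section~\ref{sec:4} concludes. All proofs are in the Appendix.

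\textit{Notation.} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{F}$ is the Frobenius norm. $\rho_{\min}(A)$ is the smallest eigenvalue of $A$, $A^{1/2}$ is the symmetric square root, and $\succeq$ is the positive semidefinite order. $I(\cdot)$ is an indicator, $a\wedge b=\min\{a,b\}$, and $Z\sim N(0,\Id)$. We write $a_{n}\propto b_{n}$ if $a_{n}/b_{n}$ is eventually bounded away from zero and infinity. Unless stated otherwise, $c$ and $C$ are positive \emph{absolute} constants, whose values may change between appearances.

\section{The Model and the Exact Rank Condition}\label{sec:2}

\subsection{The Linear Model}

\begin{assumption}\label{A:1}
The threshold $w_{n}\geq1$ is nonrandom. Given $x_{1},\ldots,x_{n}$, the outcomes $y_{1},\ldots,y_{n}$ are independent, and $y_{i}$ satisfies \eqref{eq:model} with $x=x_{i}$.
\end{assumption}

The joint distribution of the regressors is unrestricted. It may depend on $n$, and so may $p$, $\theta^{*}$, and $L$. Let $\mathcal{I}=\{i:y_{i}>w_{n}\}$ and $n_{0}=|\mathcal{I}|$, and let $\Fn$ be the $\sigma$-field generated by $x_{1},\ldots,x_{n}$ and $\mathcal{I}$. Sums and maxima over $i$ run over $\mathcal{I}$ unless limits are shown. The estimator and its Gram matrix are
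\[
\hat{\theta}=\arg\min_{\theta}\sum_{i}\left\{\exp(x_{i}'\theta)\log(y_{i}/w_{n})-x_{i}'\theta\right\},\qquad G_{n}=n_{0}\Sh=\sum_{i}x_{i}x_{i}'.
\]
If $G_{n}$ is nonsingular, the objective is strictly convex and coercive, so $\hat{\theta}$ exists and is unique. We then define the leverages and two summaries of them:
\[
h_{i}=x_{i}'G_{n}^{-1}x_{i},\qquad\bar{h}_{n}=\max_{i}h_{i},\qquad\Delta_{n}=\Big(\sum_{i}h_{i}^{2}\Big)^{1/2}.
\]
Since $\sum_{i}h_{i}=d$, we have $\bar{h}_{n}\leq\Delta_{n}\leq(d\bar{h}_{n})^{1/2}$ and $\Delta_{n}\geq d/\sqrt{n_{0}}$. If $G_{n}$ is singular, we set $T_{n}=0$ and $\bar{h}_{n}=\Delta_{n}=1$. Thus \eqref{eq:clt} includes the claim that $\hat{\theta}$ is well defined with probability approaching one.

We call the tail \emph{exactly Pareto} if $L(y;x)$ does not depend on $y\geq w_{n}$, as when $L=1$. To measure departures from this case, let $Q_{n}(\cdot;x)$ be the quantile function of $\alpha(x)\log(Y/w_{n})$ given $X=x$ and $Y>w_{n}$. Define
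\[
b_{n}(x)^{2}=\int_{0}^{1}\left[Q_{n}(s;x)+\log(1-s)\right]^{2}\mathrm{d}s,\qquad B_{n}^{2}=\sum_{i}b_{n}(x_{i})^{2}.
\]
So $b_{n}(x)$ is a Wasserstein distance from the standard exponential distribution, and $B_{n}=0$ for exactly Pareto tails.

Suppose $|\log[L(y;x)/L(w_{n};x)]|\leq r$ for all $y\geq w_{n}$. Then the survival function corresponding to $Q_{n}(\cdot;x)$ lies between $e^{-z-r}$ and $e^{-z+r}$ for $z\geq0$, and hence $b_{n}(x)\leq r$. In particular, if $L(y;x)=c_{0}(x)[1+O(y^{-\beta})]$ uniformly and $w_{n}\to\infty$, then $B_{n}=O(\sqrt{n_{0}}\,w_{n}^{-\beta})$. The usual undersmoothing condition therefore gives $B_{n}\toP0$.

\subsection{On the Rank Condition}

For i.i.d.\ data, define
\[
\psi_{n}(v)=n\E\left[\{(v'X)^{2}\wedge1\}I(Y>w_{n})\right],\qquad v\in\mathbb{R}^{d}.
\]

\begin{theorem}\label{TH:1}
Suppose Assumption \ref{A:1} holds, $p$ is fixed, and $B_{n}\toP0$. The following are equivalent:
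\begin{enumerate}
\item[(i)] $T_{n}\tod N(0,\Id)$;
\item[(ii)] the Wald statistic satisfies $\|T_{n}\|^{2}\tod\chi_{d}^{2}$;
\item[(iii)] $\bar{h}_{n}\toP0$.
\end{enumerate}
If $(x_{i},y_{i})$, $i=1,\ldots,n$, are i.i.d., they are also equivalent to
\begin{enumerate}
\item[(iv)] for every $\varepsilon>0$,
\begin{align}
\inf_{v\neq0}\;n\Pr(v'X\neq0,\;Y>w_{n})&\to\infty,\label{eq:P1}\\
\sup_{v:\,\psi_{n}(v)\leq1}\;n\Pr(|v'X|>\varepsilon,\;Y>w_{n})&\to0.\label{eq:P2}
\end{align}
\end{enumerate}
\end{theorem}

The limits in (i) and (ii) are unconditional. So the non-normality caused by an influential exceedance cannot average out over the design. Condition \eqref{eq:P1} asks for many exceedances off every hyperplane. Condition \eqref{eq:P2} asks that no single exceedance dominate in any direction. It is modeled on the criterion of \citet{HahnKlass} for matrix-normalized sums.

For a large class of designs, both conditions follow from $k_{n}\to\infty$.

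\begin{assumption}\label{A:2}
The data are i.i.d., and $(X_{1},\ldots,X_{p})$ has a density $f$ with $f_{0}\leq f(\cdot)L(w_{n};\cdot)\leq Mf_{0}$. Here $f_{0}\geq0$ is a log-concave function that may depend on $n$, and $M$ is a constant that does not.
\end{assumption}

When $L(w_{n};\cdot)$ is uniformly bounded away from zero and infinity, this allows any density that is bounded away from zero and infinity on a convex support. It also allows Gaussian regressors, for which $\alpha(X)$ comes arbitrarily close to zero.

\begin{corollary}\label{Coro:1}
Suppose Assumptions \ref{A:1} and \ref{A:2} hold, $p$ is fixed, and $B_{n}\toP0$. Then \eqref{eq:clt} holds if and only if $k_{n}\to\infty$.
\end{corollary}

The key observation is that the selection weight $w_{n}^{-\exp(x'\theta^{*})}$ is itself log-concave in $x$. Selection may squeeze the regressors into a very small region, but it preserves log-concavity, and this keeps the leverages small. The next result shows how strong the squeezing is. It extends the eigenvalue rate that \citet{Yang} obtained for one regressor and a uniformly distributed index.

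\begin{corollary}\label{Coro:2}
Suppose Assumption \ref{A:1} holds, the data are i.i.d., and $w_{n}\to\infty$. Let $\theta^{*}$ and the density $f$ be fixed, with at least one nonzero slope. Suppose the support of $f$ is compact and convex, and $f(\cdot)L(w_{n};\cdot)$ is bounded away from zero and infinity on it, uniformly in $n$. Then
\[
\lam\propto(\log w_{n})^{-2}.
\]
If also $k_{n}\to\infty$ and $B_{n}\toP0$, then $\sqrt{k_{n}}\,\|\hat{\theta}-\theta^{*}\|/\log w_{n}$ and its reciprocal are both $O_{P}(1)$.
\end{corollary}

Thus, if $k_{n}\to\infty$ and $k_{n}=o((\log w_{n})^{2})$, the estimator diverges in probability. Yet by Corollary \ref{Coro:1}, the usual confidence ellipsoid has the correct asymptotic coverage.

\subsection{The Accuracy of the Asymptotics}

We now let $p$ be arbitrary. For a random vector $U\in\mathbb{R}^{d}$, define
\begin{align*}
\TV(U)&=\sup_{A}\left|\Pr(U\in A\mid\Fn)-\Pr(Z\in A)\right|,\\
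\BL(U)&=\sup_{g}\left|\E[g(U)\mid\Fn]-\E g(Z)\right|,
\end{align*}
where $A$ ranges over Borel sets and $g$ over $1$-Lipschitz functions from $\mathbb{R}^{d}$ to $[0,1]$. We condition on $\Fn$ because every $t$-statistic is a projection of $T_{n}$ on a direction that depends on the design. The unconditional total variation distance is at most $\E\TV(T_{n})$. The standardized bias is
\[
\mu_{n}=G_{n}^{-1/2}\sum_{i}x_{i}\left\{1-\E[\alpha(x_{i})\log(y_{i}/w_{n})\mid\Fn]\right\},
\]
with $\mu_{n}=0$ if $G_{n}$ is singular.

\begin{theorem}\label{TH:2}
Suppose Assumption \ref{A:1} holds. The following bounds hold almost surely, for all $n$ and $p$.
\begin{enumerate}
\item[(i)] If the tail is exactly Pareto, then
\[
c\left(1\wedge\frac{d}{\sqrt{n_{0}}}\right)\leq\TV(T_{n})\leq C\Delta_{n}.
\]
\item[(ii)] For general $L$, $\|\mu_{n}\|\leq B_{n}$ and
\[
\BL(T_{n}-\mu_{n})\leq C\left[\Delta_{n}+(B_{n}+B_{n}^{2})\Delta_{n}^{1/2}\right].
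\]
\end{enumerate}
\end{theorem}

The quantity $\Delta_{n}$ can be computed from the data. For i.i.d.\ data with $\Sb$ finite and nonsingular, it is controlled by the kurtosis
\[
\kappa_{n}=\E\left[(X'\Sb^{-1}X)^{2}\mid Y>w_{n}\right].
\]

\begin{corollary}\label{Coro:3}
Suppose Assumption \ref{A:1} holds, the data are i.i.d., and the tail is exactly Pareto. If $\Sb$ is finite and nonsingular, then $\E\TV(T_{n})\leq C\sqrt{\kappa_{n}/k_{n}}$. Under Assumption \ref{A:2},
\[
c\left(1\wedge\frac{d}{\sqrt{k_{n}}}\right)\leq\E\TV(T_{n})\leq CM^{3/2}\frac{d}{\sqrt{k_{n}}},
\]
so that $\TV(T_{n})\toP0$ if and only if $p^{2}/k_{n}\to0$.
\end{corollary}

\begin{remark}[On the Lower Bound]\normalfont
A single $t$-statistic attains the lower bound. Let $\bar{x}=n_{0}^{-1}\sum_{i}x_{i}$. For exactly Pareto tails and every nonsingular design, we prove that
\begin{equation}
\Pr\left\{\bar{x}'(\hat{\theta}-\theta^{*})>0\mid\Fn\right\}\geq\frac{1}{2}+c\left(1\wedge\frac{d}{\sqrt{n_{0}}}\right).\label{eq:median}
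\end{equation}
Hence the average log tail index is more often overestimated than underestimated. With many regressors, the fitted tails tend to be too thin.
\end{remark}

\begin{remark}[Bias under Degeneracy]\normalfont
For fixed $p$, part (ii) gives $T_{n}-\mu_{n}\tod N(0,\Id)$ whenever $\bar{h}_{n}\toP0$ and $B_{n}=O_{P}(1)$. This includes thresholds at which bias and standard deviation have the same order. The asymptotic bias of $v'\hat{\theta}$ is $v'G_{n}^{-1/2}\mu_{n}$. In absolute value it is at most $B_{n}$ times the standard error $(v'G_{n}^{-1}v)^{1/2}$, for every $v$. So degeneracy does not call for additional undersmoothing.
\end{remark}

\section{A Comparison with Eigenvalue Conditions}\label{sec:3}

\subsection{Continuous Regressors}

The existing rate conditions correspond to two ways of bounding $\kappa_{n}$. First,
\[
\kappa_{n}\leq\lam^{-2}\,\E(\|X\|^{4}\mid Y>w_{n}).
\]
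Under the assumptions of Theorem 2.5 of \citet{Yang}, Corollary \ref{Coro:3} therefore gives $\E\TV(T_{n})=O((k_{n}\lam^{2})^{-1/2})$. This recovers that theorem, in a stronger metric and with a rate. Second, if $\|X\|\leq R$, then $\kappa_{n}\leq dR^{2}/\lam$, so $k_{n}\lam\to\infty$ suffices for fixed $p$ and $R$.

Both bounds are loose under Assumption \ref{A:2}, where $\kappa_{n}\leq CM^{3}d^{2}$ by Lemma \ref{LE:5}. In the setting of Corollary \ref{Coro:2}, the two eigenvalue conditions read $k_{n}/(\log w_{n})^{4}\to\infty$ and $k_{n}/(\log w_{n})^{2}\to\infty$. The exact condition is $k_{n}\to\infty$.

\subsection{Discrete Regressors}

With dummy variables, a large total number of exceedances is no longer enough.

\begin{corollary}\label{Coro:4}
Suppose Assumption \ref{A:1} holds, the data are i.i.d., $p$ is fixed, and $B_{n}\toP0$. Let the population be divided into $J$ groups of positive probability. Suppose $X$ consists of the intercept, dummies for $J-1$ of the groups, and possibly further regressors that satisfy Assumption \ref{A:2} within each group. Then \eqref{eq:clt} holds if and only if
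\[
\min_{j\leq J}\;n\Pr(\text{group }j,\;Y>w_{n})\to\infty.
\]
\end{corollary}

For example, take $L=1$, no further regressors, and two fixed groups with tail indices $\alpha_{0}<\alpha_{1}$. Then $k_{n}\propto nw_{n}^{-\alpha_{0}}$ and $\lam\propto w_{n}^{\alpha_{0}-\alpha_{1}}$. The exact condition is $nw_{n}^{-\alpha_{1}}\to\infty$, while \eqref{eq:yang} requires $nw_{n}^{\alpha_{0}-2\alpha_{1}}\to\infty$. Thus $k_{n}\lam\to\infty$ is necessary in this design, although it is superfluous in Corollary \ref{Coro:1}.

\section{Conclusion}\label{sec:4}

A degenerate Gram matrix makes a tail index regression less precise. In fixed dimension, it invalidates the usual inference only when some exceedance keeps a non-negligible leverage. For log-concave regressors, the accuracy of the normal approximation is determined by the number of regressors and the number of exceedances alone. When $p$ grows, we do not claim that $\Delta_{n}\toP0$ is necessary for every design. Data-driven thresholds and lagged outcomes as regressors lie outside Assumption \ref{A:1} and need a separate analysis.

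\appendix
\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}

\section{Lemmas and Proofs}

We prove Theorem \ref{TH:2} before Theorem \ref{TH:1}. Until the end of the proof of Theorem \ref{TH:2}, we condition on $\Fn$, assume that $G_{n}$ is nonsingular, and drop the subscript $n$ from $\bar{h}_{n}$, $\Delta_{n}$, $B_{n}$, and $\mu_{n}$.

Let $a_{i}=G_{n}^{-1/2}x_{i}$. Then $\sum_{i}a_{i}a_{i}'=\Id$ and $\|a_{i}\|^{2}=h_{i}\in(0,1]$. The matrix with columns $a_{i}$ has norm one, so for all scalars $r_{i}$,
\begin{equation}
\Big\|\sum_{i}r_{i}a_{i}\Big\|^{2}\leq\sum_{i}r_{i}^{2}.\label{eq:contract}
\end{equation}
The variables $\tilde{\eta}_{i}=\alpha(x_{i})\log(y_{i}/w_{n})$, $i\in\mathcal{I}$, are independent. All our claims concern distributions, so we may take $\tilde{\eta}_{i}=Q_{n}(U_{i};x_{i})$ with $U_{i}$ independent and uniform on $(0,1)$. Put
\[
\eta_{i}=-\log(1-U_{i}),\qquad\epsilon_{i}=\eta_{i}-1,\qquad\delta_{i}=\tilde{\eta}_{i}-\eta_{i}.
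\]
The $\eta_{i}$ are i.i.d.\ standard exponential, $\E\|\delta\|^{2}=B^{2}$, and $\mu=-\sum_{i}a_{i}\E\delta_{i}$. By \eqref{eq:contract}, $\|\mu\|\leq B$. Define
\[
\tilde{K}(u)=\sum_{i}\left(\tilde{\eta}_{i}e^{a_{i}'u}-a_{i}'u\right),\qquad K(u)=\sum_{i}\left(\eta_{i}e^{a_{i}'u}-a_{i}'u\right).
\]
The substitution $u=G_{n}^{1/2}(\theta-\theta^{*})$ shows that $T_{n}$ minimizes $\tilde{K}$. Let $T$ minimize $K$, so that $T=T_{n}$ for exactly Pareto tails. Finally, let
\[
S=-\sum_{i}\epsilon_{i}a_{i},\qquad D=\sum_{i}\epsilon_{i}a_{i}a_{i}',\qquad V=T-S,\qquad\phi(s)=e^{s}-1-s.
\]

\begin{lemma}\label{LE:1}
We have $\E\|S\|^{2}=d$, $\operatorname{Var}(\|S\|^{2})\leq8d$, $\E\|D\|_{F}^{2}=\Delta^{2}$, and $\E\|DS\|^{2}\leq9\Delta^{2}$. For each $i$, $\E\exp\{|a_{i}'S|/(2\sqrt{h_{i}})\}\leq3$.
\end{lemma}

\noindent\textbf{Proof.} The two equalities follow from independence and $\E\epsilon_{i}^{2}=1$. Since $\E\epsilon_{i}^{4}=9$, every $n_{0}\times n_{0}$ matrix $A$ satisfies
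\begin{equation}
\E(\epsilon'A\epsilon)^{2}=(\tr A)^{2}+\|A\|_{F}^{2}+\tr(A^{2})+6\sum_{i}A_{ii}^{2}\leq(\tr A)^{2}+8\|A\|_{F}^{2}.\label{eq:quad}
\end{equation}
Note that $\sum_{j}(a_{i}'a_{j})^{2}=h_{i}$. Taking $A_{ij}=a_{i}'a_{j}$ gives the variance bound. The $l$-th coordinate of $-DS$ is $\epsilon'A\epsilon$ with $A_{ij}=a_{il}\,a_{i}'a_{j}$. Summing \eqref{eq:quad} over $l$ and using \eqref{eq:contract},
\[
\E\|DS\|^{2}\leq\Big\|\sum_{i}h_{i}a_{i}\Big\|^{2}+8\sum_{i,j}h_{i}(a_{i}'a_{j})^{2}\leq9\Delta^{2}.
\]
For $|s|\leq1/2$, $\log\E e^{s\epsilon_{j}}=-s-\log(1-s)\leq s^{2}$. The variable $a_{i}'S/(2\sqrt{h_{i}})$ is a linear combination of the $\epsilon_{j}$ whose squared coefficients sum to $1/4$. So the last expectation in the lemma is at most $2e^{1/4}<3$.\eop

\begin{lemma}\label{LE:2}
$\E(\|T_{n}-\mu-S\|\wedge1)\leq C[\Delta+(B+B^{2})\Delta^{1/2}]$. In particular, $\E(\|V\|\wedge1)\leq C\Delta$.
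\end{lemma}

\noindent\textbf{Proof.} We use a standard convexity bound. Suppose a smooth convex function $\Psi$ is minimized at $\hat{u}$, and $\nabla^{2}\Psi\succeq\rho\Id$ with $\rho>0$ on the unit ball around $u_{0}$. Then
\begin{equation}
\|\hat{u}-u_{0}\|\wedge1\leq\|\nabla\Psi(u_{0})\|/\rho.\label{eq:convex}
\end{equation}
Indeed, along the segment from $u_{0}$ to $\hat{u}$, the directional derivative is nonpositive. It starts at no less than $-\|\nabla\Psi(u_{0})\|$ and increases at rate at least $\rho$ inside the ball.

We may assume $\Delta\leq1$. Take $u_{0}=S+\mu$, $s_{i}=a_{i}'u_{0}$, and $\bar{s}=\max_{i}|s_{i}|$. Since $|a_{i}'\mu|\leq B\sqrt{h_{i}}$, Lemma \ref{LE:1} gives $\E s_{i}^{8}\leq C(1+B)^{8}h_{i}^{4}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\E\sum_{i}\eta_{i}^{2}s_{i}^{4}\leq C(1+B)^{4}\Delta^{2},\qquad\E\bar{s}^{2}\leq\Big(\E\sum_{i}s_{i}^{4}\Big)^{1/2}\leq C(1+B)^{2}\Delta.\label{eq:s}
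\end{equation}
Let $\Omega$ be the event that $\bar{s}\leq1$ and $\|D\|+\Delta\|\delta\|\leq1/2$. Markov's inequality gives
\[
\Pr(\Omega^{c})\leq\E\bar{s}^{2}+2(1+B)\Delta\leq C(1+B)^{2}\Delta.
\]

We first bound the Hessian. We have $\|\sum_{i}\delta_{i}a_{i}a_{i}'\|\leq\sum_{i}|\delta_{i}|h_{i}\leq\Delta\|\delta\|$. On $\Omega$, if $\|u-u_{0}\|\leq1$, then $a_{i}'u\geq-2$ for all $i$. As $\tilde{\eta}_{i}>0$,
\[
\nabla^{2}\tilde{K}(u)\succeq e^{-2}\Big(\Id+D+\sum_{i}\delta_{i}a_{i}a_{i}'\Big)\succeq\frac{1}{2e^{2}}\Id.
\]

For the gradient, write
\[
\tilde{\eta}_{i}e^{s_{i}}-1=\epsilon_{i}+\eta_{i}s_{i}+\delta_{i}+\eta_{i}\phi(s_{i})+\delta_{i}(e^{s_{i}}-1).
\]
Since $\sum_{i}a_{i}(\epsilon_{i}+\eta_{i}s_{i})=-S+(\Id+D)u_{0}=\mu+Du_{0}$,
\[
\nabla\tilde{K}(u_{0})=\sum_{i}a_{i}(\delta_{i}-\E\delta_{i})+Du_{0}+\sum_{i}a_{i}\eta_{i}\phi(s_{i})+\sum_{i}a_{i}\delta_{i}(e^{s_{i}}-1).
\]
On $\Omega$, $0\leq\phi(s_{i})\leq s_{i}^{2}$ and $|e^{s_{i}}-1|\leq2\bar{s}$. We bound the expected norm of each term on $\Omega$.
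\begin{itemize}
\item The first is at most $(\sum_{i}h_{i}\E\delta_{i}^{2})^{1/2}\leq B\Delta^{1/2}$, by independence.
\item The second is at most $(3+B)\Delta$, by Lemma \ref{LE:1}.
\item The third is at most $C(1+B)^{2}\Delta$, by \eqref{eq:contract} and \eqref{eq:s}.
\item The fourth is at most $2\E(\|\delta\|\bar{s})\leq CB(1+B)\Delta^{1/2}$, by \eqref{eq:contract} and \eqref{eq:s}.
\end{itemize}
Apply \eqref{eq:convex} on $\Omega$, add $\Pr(\Omega^{c})$, and use $(1+B)^{2}\Delta\leq\Delta+2(B+B^{2})\Delta^{1/2}$. This proves the first claim. The second is the case $\delta=0$.\eop

The next two lemmas use equivariance. Regard $T$ and $V$ as functions of $\eta=(\eta_{i})$. For $t\in\mathbb{R}^{d}$, let $\eta_{i}^{t}=\eta_{i}e^{-a_{i}'t}$. Replacing $\eta$ by $\eta^{t}$ turns $K(u)$ into $K(u-t)$ plus a constant. Hence
\begin{equation}
T(\eta^{t})=T+t,\qquad V(\eta^{t})=V+t-\sum_{i}a_{i}\eta_{i}\left(1-e^{-a_{i}'t}\right).\label{eq:equiv}
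\end{equation}
The law of $\eta^{t}$ has the following density with respect to the law of $\eta$:
\[
\ell_{t}(\eta)=\exp\sum_{i}\left\{a_{i}'t-\eta_{i}\left(e^{a_{i}'t}-1\right)\right\}.
\]

\begin{lemma}\label{LE:3}
Let $H:\mathbb{R}^{d}\to\mathbb{R}^{d}$ and $\chi:\mathbb{R}^{d}\to\mathbb{R}$ be bounded and continuously differentiable, with bounded derivatives. Then
\[
\E\left[\chi(V)\{\dv H(T)-S'H(T)\}\right]=\E\left[H(T)'D\nabla\chi(V)\right].
\]
\end{lemma}

\noindent\textbf{Proof.} For each coordinate $l$,
\[
\E\left[\chi(V(\eta^{t}))H_{l}(T+t)\right]=\E\left[\chi(V)H_{l}(T)\ell_{t}(\eta)\right].
\]
For $\|t\|\leq1/2$, the $t$-derivatives of both integrands are bounded by a multiple of $(1+\sum_{i}\eta_{i})\exp(\sum_{i}\eta_{i}/2)$, which is integrable. So we may differentiate under the expectations. At $t=0$, the Jacobian of $V(\eta^{t})$ is $-D$ by \eqref{eq:equiv}, and the gradient of $\ell_{t}$ is $S$. Differentiating in $t_{l}$ at zero and summing over $l$ gives the result.\eop

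\begin{lemma}\label{LE:4}
$\Pr(\|V\|>\bar{h}/64)\geq1/12$.
\end{lemma}

\noindent\textbf{Proof.} Let $\varepsilon=\bar{h}/64$ and $q=\Pr(\|V\|>\varepsilon)$. Choose $j$ with $h_{j}=\bar{h}$, and set $t=a_{j}/(4\|a_{j}\|)$ and $s_{i}=a_{i}'t$. Then $\sum_{i}s_{i}^{2}=1/16$, and
\[
\E\ell_{t}^{2}=\prod_{i}\left\{1+\frac{(e^{s_{i}}-1)^{2}}{2e^{s_{i}}-1}\right\}\leq\prod_{i}(1+4s_{i}^{2})\leq e^{1/4}<2.
\]
By the Cauchy--Schwarz inequality, $\Pr(\|V(\eta^{t})\|>\varepsilon)\leq\sqrt{2q}$.

If both $\|V\|$ and $\|V(\eta^{t})\|$ are at most $\varepsilon$, then \eqref{eq:equiv} gives
\[
\Big|\|t\|^{2}-\sum_{i}\eta_{i}s_{i}(1-e^{-s_{i}})\Big|=\left|t'\{V(\eta^{t})-V\}\right|\leq\varepsilon/2.
\]
The coefficient of $\eta_{j}$ in the sum is at least $s_{j}^{2}/2=2\varepsilon$. Given the other $\eta_{i}$, the display confines $\eta_{j}$ to an interval of length at most $1/2$, which has probability at most $1/2$. Hence $q+\sqrt{2q}\geq1/2$, and this forces $q\geq1/12$.\eop

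\noindent\textbf{Proof of Theorem \ref{TH:2}.} If $G_{n}$ is singular, then $\TV(T_{n})=\Delta_{n}=1$ and all claims are trivial. Otherwise we argue in three steps.

\noindent\textbf{Step 1. The upper bound in (i).} Let $g:\mathbb{R}^{d}\to[0,1]$ be smooth with compact support. Define
\[
g_{s}(u)=\E g\left(e^{-s}u+\sqrt{1-e^{-2s}}\,Z\right),\qquad H(u)=-\int_{0}^{\infty}\nabla g_{s}(u)\,\mathrm{d}s.
\]
The derivatives of $g_{s}$ in $u$ of order $r$ are $O(e^{-rs})$ uniformly in $u$, so $H$ satisfies the conditions of Lemma \ref{LE:3}. Integrating the Ornstein--Uhlenbeck equation $\partial_{s}g_{s}=\dv\nabla g_{s}-u'\nabla g_{s}$ over $s$ gives Stein's equation
\[
\dv H(u)-u'H(u)=g(u)-\E g(Z).
\]
Gaussian integration by parts gives
\[
\nabla g_{s}(u)=\frac{e^{-s}}{\sqrt{1-e^{-2s}}}\,\E\left[Z\,g\left(e^{-s}u+\sqrt{1-e^{-2s}}\,Z\right)\right].
\]
As $0\leq g\leq1$, the expectation has norm at most $(2\pi)^{-1/2}$. The factor in front of it integrates to $\pi/2$. Therefore $\|H\|\leq\sqrt{\pi/8}<1$ in every dimension.

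Take $\chi(v)=1/(1+\|v\|^{2})$. Then $\|\nabla\chi\|\leq1$, and both $1-\chi(v)$ and $\chi(v)\|v\|$ are at most $\|v\|\wedge1$. Since $T=S+V$, Stein's equation and Lemma \ref{LE:3} yield
\begin{align*}
\E g(T)-\E g(Z)={}&\E\left[\{1-\chi(V)\}\{g(T)-\E g(Z)\}\right]\\
&+\E\left[H(T)'D\nabla\chi(V)\right]-\E\left[\chi(V)V'H(T)\right].
\end{align*}
By Lemmas \ref{LE:1} and \ref{LE:2},
\[
|\E g(T)-\E g(Z)|\leq2\E(\|V\|\wedge1)+\E\|D\|\leq C\Delta.
\]
By regularity of Borel measures, the supremum over such $g$ is the total variation distance. Thus $\TV(T)\leq C\Delta$.

\noindent\textbf{Step 2. Part (ii).} We have already seen that $\|\mu\|\leq B$. A $1$-Lipschitz $g$ with values in $[0,1]$ satisfies $|g(u)-g(v)|\leq\|u-v\|\wedge1$. Hence
\[
\BL(T_{n}-\mu)\leq\E(\|T_{n}-\mu-S\|\wedge1)+\E(\|V\|\wedge1)+\TV(T).
\]
Lemma \ref{LE:2} and Step 1 bound the three terms.

\noindent\textbf{Step 3. The lower bound in (i).} Write $m=n_{0}\geq d\geq2$, $\bar{\eta}=m^{-1}\sum_{i}\eta_{i}$, and $\iota=G_{n}^{1/2}(1,0,\ldots,0)'$. Because of the intercept, $a_{i}'\iota=1$ for all $i$. So $\iota=\sum_{i}a_{i}a_{i}'\iota=\sum_{i}a_{i}$, $\|\iota\|^{2}=m$, and $\iota'T=m\bar{x}'(\hat{\theta}-\theta^{*})$. Since $\Pr(\iota'Z>0)=1/2$, it suffices to prove \eqref{eq:median}.

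The first-order condition $\iota'\nabla K(T)=0$ reads $\sum_{i}\eta_{i}e^{a_{i}'T}=m$. Therefore
\[
\Lambda(\eta)\equiv K(0)-K(T)=m(\bar{\eta}-1)+\iota'T\geq0.
\]
Apply this identity to $\eta/\bar{\eta}$, which equals $\eta^{t}$ for $t=\iota\log\bar{\eta}$. By \eqref{eq:equiv},
\[
\Lambda_{1}\equiv\Lambda(\eta/\bar{\eta})=\iota'T+m\log\bar{\eta}=\Lambda(\eta)-\Lambda_{0},\qquad\Lambda_{0}=m(\bar{\eta}-1-\log\bar{\eta}).
\]
Both $\Lambda_{0}$ and $\Lambda_{1}$ are nonnegative. For i.i.d.\ exponential variables, $\eta/\bar{\eta}$ is independent of $\bar{\eta}$. So for every $\gamma>0$,
\begin{align}
\Pr(\iota'T>0)&=\Pr(m\log\bar{\eta}<\Lambda_{1})\nonumber\\
&\geq\Pr(\bar{\eta}<1)+\Pr(\Lambda_{1}\geq\gamma d)\Pr(1\leq\bar{\eta}<1+\gamma d/m).\label{eq:split}
\end{align}
We bound the three probabilities on the right.

First, a theorem stated by Ramanujan and proved by \citet{Szego} says that
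\[
\frac{e^{m}}{2}=\sum_{j=0}^{m-1}\frac{m^{j}}{j!}+\vartheta_{m}\frac{m^{m}}{m!}\qquad\text{with }\frac{1}{3}\leq\vartheta_{m}\leq\frac{1}{2}.
\]
Since $\Pr(\bar{\eta}\geq1)=e^{-m}\sum_{j=0}^{m-1}m^{j}/j!$ and $m!\leq m^{m+1/2}e^{1-m}$,
\begin{equation}
\Pr(\bar{\eta}<1)\geq\frac{1}{2}+\frac{1}{3e\sqrt{m}}.\label{eq:ram}
\end{equation}

Second, the density of $\sqrt{m}(\bar{\eta}-1)$ at $z\in[0,1]$ is
\[
\frac{m^{m+1/2}e^{-m}}{m!}\left(1+\frac{z}{\sqrt{m}}\right)^{m-1}e^{-\sqrt{m}z}\geq\frac{e^{-1}e^{-z^{2}/2}}{2}\geq\frac{1}{10},
\]
where we used $\log(1+s)\geq s-s^{2}/2$ for $s\geq0$. So the last probability in \eqref{eq:split} is at least $\{1\wedge(\gamma d/\sqrt{m})\}/10$.

Third, for $0<\tau\leq1/8$,
\[
\Lambda_{1}\geq K(0)-K(\tau S)-\Lambda_{0}=\tau\|S\|^{2}-\sum_{i}\eta_{i}\phi(\tau a_{i}'S)-\Lambda_{0}.
\]
Using $0\leq\phi(s)\leq s^{2}e^{|s|}$, H\"older's inequality, and Lemma \ref{LE:1},
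\[
\E[\eta_{i}\phi(\tau a_{i}'S)]\leq\tau^{2}\left(\E\eta_{i}^{4}\right)^{1/4}\left\{\E(a_{i}'S)^{4}\right\}^{1/2}\left(\E e^{|a_{i}'S|/2}\right)^{1/4}\leq C_{1}\tau^{2}h_{i}
\]
for an absolute constant $C_{1}$. By Jensen's inequality,
\[
\E\Lambda_{0}\leq m\log\E(1/\bar{\eta})=m\log\{m/(m-1)\}\leq2.
\]
We have $\Lambda_{1}\geq\tau d/4$ unless $\|S\|^{2}<d/2$ or one of the two subtracted terms exceeds $\tau d/8$. The Chebyshev and Markov inequalities give
\[
\Pr(\Lambda_{1}<\tau d/4)\leq\frac{32}{d}+8C_{1}\tau+\frac{16}{\tau d}.
\]
Fix $\tau=\min\{1/8,1/(32C_{1})\}$. There is an absolute constant $d_{0}$ such that the right side is at most $1/2$ for $d\geq d_{0}$. For such $d$, \eqref{eq:median} follows from \eqref{eq:split} with $\gamma=\tau/4$. For $d<d_{0}$, it follows from \eqref{eq:split} and \eqref{eq:ram} alone.\eop

\noindent\textbf{Proof of Theorem \ref{TH:1}.} From here on, probabilities are unconditional. Clearly (i) implies (ii). If (iii) holds, then $\Delta_{n}\toP0$, and Theorem \ref{TH:2}(ii) gives $\mu_{n}\toP0$ and $\E\BL(T_{n}-\mu_{n})\to0$. So (iii) implies (i). Three implications remain.

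\noindent\textbf{Step 1. (ii) implies (iii).} The idea that an estimator attaining the efficiency bound must be asymptotically linear comes from \citet{Hajek}. We prove the version we need directly.

The $\chi_{d}^{2}$ law has no atom at zero, so $G_{n}$ is nonsingular with probability approaching one. On the singular event, set $S=T=0$ and $D=0$. We first show that $T-T_{n}\toP0$. On the nonsingular event, for $\varepsilon>0$,
\[
\Id+D=\sum_{i}\eta_{i}a_{i}a_{i}'\succeq\varepsilon\Big\{1-\sum_{i}h_{i}I(\eta_{i}<\varepsilon)\Big\}\Id.
\]
The last sum has conditional mean at most $\varepsilon d$. So $\Pr\{\rho_{\min}(\Id+D)<\varepsilon/2\}\leq2\varepsilon d$, and $1/\rho_{\min}(\Id+D)=O_{P}(1)$. Also $\nabla K(T_{n})=-\sum_{i}a_{i}\delta_{i}e^{a_{i}'T_{n}}$, because $\nabla\tilde{K}(T_{n})=0$. Applying \eqref{eq:convex} to $K$ with $u_{0}=T_{n}$, and using \eqref{eq:contract},
\[
\|T-T_{n}\|\wedge1\leq\frac{e^{2\|T_{n}\|+1}\|\delta\|}{\rho_{\min}(\Id+D)}\toP0.
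\]
Here we used $\|T_{n}\|=O_{P}(1)$ and $\E(\|\delta\|^{2}\mid\Fn)=B_{n}^{2}\toP0$. Hence $\|T\|^{2}\tod\chi_{d}^{2}$.

For $\tau>0$, let $H(u)=u/(1+\tau\|u\|^{2})$. Both $\dv H(u)$ and $\|H(u)\|^{2}$ are bounded continuous functions of $\|u\|^{2}$. Lemma \ref{LE:3} with $\chi=1$ gives
\begin{align*}
\E\|S-H(T)\|^{2}&=d-2\E\dv H(T)+\E\|H(T)\|^{2}+o(1)\\
&\to d-2\E\dv H(Z)+\E\|H(Z)\|^{2}\\
&=\E\|Z-H(Z)\|^{2}\leq\tau^{2}\E\|Z\|^{6},
\end{align*}
where the $o(1)$ term accounts for the singular event. Moreover, $\|T-H(T)\|\leq\tau\|T\|^{3}$ and $\|T\|=O_{P}(1)$. Since $\tau$ is arbitrary, $V\toP0$. By Lemma \ref{LE:4}, for every $\varepsilon>0$,
\[
\Pr(\bar{h}_{n}>\varepsilon)\leq\Pr(G_{n}\text{ is singular})+12\Pr(\|V\|>\varepsilon/64)\to0.
\]

\noindent\textbf{Step 2. (iii) implies (iv).} Let $\xi_{i}=x_{i}I(y_{i}>w_{n})$, $i=1,\ldots,n$. If \eqref{eq:P1} fails, then along a subsequence there are $v_{n}\neq0$ with $n\Pr(v_{n}'\xi_{1}\neq0)$ bounded. The event that $v_{n}'\xi_{i}=0$ for all $i$ then has probability bounded away from zero. On this event $G_{n}$ is singular and $\bar{h}_{n}=1$, contradicting (iii).

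If \eqref{eq:P2} fails, there are $\varepsilon\in(0,1]$, $\gamma>0$, and a subsequence of vectors $v_{n}$ with $\psi_{n}(v_{n})\leq1$ such that $q_{n}=\Pr(|v_{n}'\xi_{1}|>\varepsilon)$ satisfies $nq_{n}\geq\gamma$. Also $nq_{n}\leq\psi_{n}(v_{n})/\varepsilon^{2}\leq\varepsilon^{-2}$. So the probability $nq_{n}(1-q_{n})^{n-1}$ that exactly one index $j$ has $|v_{n}'\xi_{j}|>\varepsilon$ is bounded away from zero. Given this event and $j$, the mean of $\sum_{i\neq j}(v_{n}'\xi_{i})^{2}$ is at most $\psi_{n}(v_{n})/(1-q_{n})\leq2$ for large $n$. Hence this sum is at most $4$ with conditional probability at least $1/2$. In that case, either $G_{n}$ is singular or
\[
h_{j}\geq\frac{(v_{n}'x_{j})^{2}}{v_{n}'G_{n}v_{n}}\geq\frac{\varepsilon^{2}}{\varepsilon^{2}+4}.
\]
This again contradicts (iii).

\noindent\textbf{Step 3. (iv) implies (iii).} The function $\psi_{n}$ is continuous, vanishes at zero, and is nondecreasing along rays. So $\mathcal{V}=\{v:\psi_{n}(v)\leq1\}$ is a closed star-shaped neighborhood of zero. If it were unbounded, it would contain a ray $\{tv:t>0\}$ with $v\neq0$. Letting $t\to\infty$ would give $n\Pr(v'\xi_{1}\neq0)\leq1$. By \eqref{eq:P1}, $\mathcal{V}$ is therefore compact for large $n$.

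Choose $v_{1},\ldots,v_{d}\in\mathcal{V}$ to maximize $|\det W|$, where $W=(v_{1},\ldots,v_{d})$. Then $W$ is invertible. By Cramer's rule, $Wu\in\mathcal{V}$ implies $\max_{l}|u_{l}|\leq1$. Replacing $\xi_{i}$ by $\zeta_{i}=W'\xi_{i}$ does not change the leverages. Fix $\varepsilon\in(0,1]$. By \eqref{eq:P2},
\begin{equation}
n\Pr(\|\zeta_{1}\|>\varepsilon)\leq\sum_{l=1}^{d}n\Pr\left(|v_{l}'\xi_{1}|>\varepsilon/\sqrt{d}\right)\to0.\label{eq:zeta}
\end{equation}
Let $\hat{\Gamma}=\sum_{i=1}^{n}\zeta_{i}\zeta_{i}'I(\|\zeta_{i}\|\leq\varepsilon)$ and $\Gamma=\E\hat{\Gamma}$. Then $\tr\Gamma\leq\sum_{l}\psi_{n}(v_{l})\leq d$, and so
\[
\E\|\hat{\Gamma}-\Gamma\|_{F}^{2}\leq n\E\left[\|\zeta_{1}\|^{4}I(\|\zeta_{1}\|\leq\varepsilon)\right]\leq\varepsilon^{2}d.
\]
If $\|u\|=2\sqrt{d}$, then $Wu\notin\mathcal{V}$, and hence
\[
1<\psi_{n}(Wu)\leq u'\Gamma u+n\Pr(\|\zeta_{1}\|>\varepsilon).
\]
Thus $\rho_{\min}(\Gamma)\geq1/(8d)$ for large $n$. By Chebyshev's inequality and \eqref{eq:zeta}, with probability at least $1-256d^{3}\varepsilon^{2}-o(1)$ we have both $\rho_{\min}(\hat{\Gamma})\geq1/(16d)$ and $\max_{i}\|\zeta_{i}\|\leq\varepsilon$. On this event $G_{n}$ is nonsingular and $\bar{h}_{n}\leq16d\varepsilon^{2}$. Since $\varepsilon$ is arbitrary, (iii) follows.\eop

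\begin{lemma}\label{LE:5}
Suppose Assumption \ref{A:1} holds and the data are i.i.d.
\begin{enumerate}
\item[(i)] If $\Sb$ is finite and nonsingular, then $\frac{3}{2}k_{n}\Sb\succeq G_{n}\succeq\frac{1}{2}k_{n}\Sb$ with probability at least $1-2\sqrt{\kappa_{n}/k_{n}}$, and $\E(\Delta_{n}\wedge1)\leq4\sqrt{\kappa_{n}/k_{n}}$.
\item[(ii)] Under Assumption \ref{A:2}, $\Sb$ is finite and nonsingular, $\kappa_{n}\leq CM^{3}d^{2}$, and for all $v$,
\begin{equation}
\E[(v'X)^{4}\mid Y>w_{n}]\leq CM^{3}\left\{\E[(v'X)^{2}\mid Y>w_{n}]\right\}^{2}.\label{eq:L4L2}
\end{equation}
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} (i) Let $z_{i}=\Sb^{-1/2}x_{i}I(y_{i}>w_{n})$ and $\hat{\Gamma}=k_{n}^{-1}\sum_{i=1}^{n}z_{i}z_{i}'$. Then $\E\hat{\Gamma}=\Id$ and $n\E\|z_{1}\|^{4}=k_{n}\kappa_{n}$, so $\E\|\hat{\Gamma}-\Id\|_{F}^{2}\leq\kappa_{n}/k_{n}$. By Markov's inequality, $\|\hat{\Gamma}-\Id\|\leq1/2$ except with probability at most $2\sqrt{\kappa_{n}/k_{n}}$. This is the first claim. On the same event,
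\[
\Delta_{n}\leq\frac{2}{k_{n}}\Big(\sum_{i=1}^{n}\|z_{i}\|^{4}\Big)^{1/2}.
\]
The right side has mean at most $2\sqrt{\kappa_{n}/k_{n}}$, which gives the second claim.

(ii) By Bayes' rule, the density $q$ of the regressors given $Y>w_{n}$ is proportional to $f(x)L(w_{n};x)w_{n}^{-\alpha(x)}$. Let $q_{0}$ be the density proportional to $f_{0}(x)w_{n}^{-\alpha(x)}$. Then $M^{-1}q_{0}\leq q\leq Mq_{0}$. Since $\alpha$ is convex and $\log w_{n}\geq0$, $q_{0}$ is log-concave. So $q$ has finite moments of all orders, and $\Sb$ is nonsingular because $q$ is a Lebesgue density.

By Borell's lemma, an affine function $\xi$ of a random vector with a log-concave density satisfies $\E\xi^{4}\leq C(\E\xi^{2})^{2}$ with an absolute constant; see \citet{Borell} or \citet[Theorem 2.4.6]{Brazitikos}. Applying this under $q_{0}$ and comparing $q$ with $q_{0}$ gives \eqref{eq:L4L2}. Each coordinate of $\Sb^{-1/2}X$ has conditional second moment one, and hence conditional fourth moment at most $CM^{3}$. As $\|u\|^{4}\leq d\sum_{l}u_{l}^{4}$, we obtain $\kappa_{n}\leq CM^{3}d^{2}$.\eop

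\noindent\textbf{Proof of Corollary \ref{Coro:1}.} If $k_{n}\to\infty$, Lemma \ref{LE:5} gives $\bar{h}_{n}\leq\Delta_{n}\toP0$, and Theorem \ref{TH:1} gives \eqref{eq:clt}. Conversely, \eqref{eq:clt} implies \eqref{eq:P1}, and the choice $v=(1,0,\ldots,0)'$ gives $k_{n}\to\infty$.\eop

\noindent\textbf{Proof of Corollary \ref{Coro:2}.} In this proof, constants may depend on the design and on $\theta^{*}$, but not on $n$. Let $\mathcal{X}\subset\{1\}\times\mathbb{R}^{p}$ be the support of $X$, and let $x_{0}$ minimize $\alpha$ over $\mathcal{X}$. Define
\[
R(x)=\{\alpha(x)-\alpha(x_{0})\}\log w_{n},\qquad A_{t}=\{x\in\mathcal{X}:R(x)\leq t\}.
\]
The function $R$ is convex and nonnegative on $\mathcal{X}$, and vanishes at $x_{0}$. So for $t\geq1$, $A_{t}\subset x_{0}+t(A_{1}-x_{0})$ and $\vol(A_{t})\leq t^{p}\vol(A_{1})$. Summing over $A_{1}$ and the sets $A_{j+1}\setminus A_{j}$, $j\geq1$,
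\[
e^{-1}\vol(A_{1})\leq\int_{\mathcal{X}}e^{-R}\leq\int_{\mathcal{X}}(1+R^{2})e^{-R}\leq C\vol(A_{1}).
\]
The density of $X$ given $Y>w_{n}$ is therefore within constant factors of $e^{-R}/\vol(A_{1})$ on $\mathcal{X}$, and $\E[R(X)^{2}\mid Y>w_{n}]\leq C$.

On $\mathcal{X}$, $R(x)\geq\alpha(x_{0})(\log w_{n})(x-x_{0})'\theta^{*}\geq0$. Because of the intercept and the nonzero slope, $(x-x_{0})'\theta^{*}=v_{0}'x$ for a fixed $v_{0}\neq0$. Hence $\lam\leq C(\log w_{n})^{-2}$.

For the reverse inequality, let $\|v\|=1$. Let $m_{v}=\max_{x\in A_{1}}|v'x|$, attained at $x_{v}$. As $\alpha$ is Lipschitz on $\mathcal{X}$, we have $A_{1}\supset x_{0}+r(\mathcal{X}-x_{0})$ with $r=c/\log w_{n}\leq1$ for large $n$. The identity $rv'x=v'\{x_{0}+r(x-x_{0})\}-(1-r)v'x_{0}$ gives
\[
m_{v}\geq\frac{r}{2}\max_{x\in\mathcal{X}}|v'x|\geq\frac{c}{\log w_{n}}.
\]
The last step holds because the maximum is a positive continuous function of $v$ on the unit sphere. The set $\frac{3}{4}x_{v}+\frac{1}{4}A_{1}$ lies in $A_{1}$, has volume $4^{-p}\vol(A_{1})$, and satisfies $|v'x|\geq m_{v}/2$ throughout. So $v'\Sb v\geq c(\log w_{n})^{-2}$.

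Finally, Assumption \ref{A:2} holds here. If $k_{n}\to\infty$, Lemma \ref{LE:5} gives $\Delta_{n}\toP0$, and $\rho_{\min}(G_{n})/(k_{n}\lam)\in[1/2,3/2]$ with probability approaching one. Let $v_{n}$ be an $\Fn$-measurable unit eigenvector of $G_{n}$ for its smallest eigenvalue. Then
\[
|v_{n}'T_{n}|\leq\rho_{\min}(G_{n})^{1/2}\|\hat{\theta}-\theta^{*}\|\leq\|T_{n}\|.
\]
By Theorem \ref{TH:2}(ii), $v_{n}'T_{n}\tod N(0,1)$ and $\|T_{n}\|=O_{P}(1)$. This proves the last claim.\eop

\noindent\textbf{Proof of Corollary \ref{Coro:3}.} Theorem \ref{TH:2}(i) gives $\TV(T_{n})\leq C(\Delta_{n}\wedge1)$, so the upper bounds follow from Lemma \ref{LE:5}. The lower bound follows from Theorem \ref{TH:2}(i), since $\Pr(n_{0}\leq2k_{n})\geq1/2$ by Markov's inequality.\eop

\noindent\textbf{Proof of Corollary \ref{Coro:4}.} Each group indicator equals $v'X$ for some $v\neq0$, so necessity follows from \eqref{eq:P1}. For sufficiency, let
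\[
\pi_{j}=\Pr(\text{group }j\mid Y>w_{n})>0,\qquad m_{j}=\E[(v'X)^{2}\mid\text{group }j,\;Y>w_{n}].
\]
If all $m_{j}$ vanish, then $v=0$, because any further regressors have a density within each group. So $\Sb$ is nonsingular. Inequality \eqref{eq:L4L2} holds within each group, and it is trivial, with $M=1$, if there are no further regressors. Therefore
\[
\E[(v'X)^{4}\mid Y>w_{n}]\leq CM^{3}\sum_{j=1}^{J}\pi_{j}m_{j}^{2}\leq\frac{CM^{3}}{\min_{j}\pi_{j}}\Big(\sum_{j=1}^{J}\pi_{j}m_{j}\Big)^{2}.
\]
As in the proof of Lemma \ref{LE:5}(ii), $\kappa_{n}/k_{n}\leq CM^{3}d^{2}/(k_{n}\min_{j}\pi_{j})\to0$. Lemma \ref{LE:5}(i) and Theorem \ref{TH:1} complete the proof.\eop

\begin{thebibliography}{99}

\bibitem[Anastasiou and Reinert(2017)]{AnastasiouReinert}
Anastasiou, A. and G. Reinert (2017): ``Bounds for the Normal Approximation of the Maximum Likelihood Estimator,'' \emph{Bernoulli}, 23, 191--218.

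\bibitem[Barbour(1990)]{Barbour}
Barbour, A. D. (1990): ``Stein's Method for Diffusion Approximations,'' \emph{Probability Theory and Related Fields}, 84, 297--322.

\bibitem[Barnes and Dytso(2026)]{BarnesDytso}
Barnes, L. P. and A. Dytso (2026): ``Sub-Gaussian Concentration and Entropic Normality of the Maximum Likelihood Estimator,'' arXiv:2605.07107.

\bibitem[Borell(1974)]{Borell}
Borell, C. (1974): ``Convex Measures on Locally Convex Spaces,'' \emph{Arkiv f\"or Matematik}, 12, 239--252.

\bibitem[Brazitikos et~al.(2014)]{Brazitikos}
Brazitikos, S., A. Giannopoulos, P. Valettas, and B.-H. Vritsiou (2014): \emph{Geometry of Isotropic Convex Bodies}, American Mathematical Society.

\bibitem[Fisher(1934)]{Fisher}
Fisher, R. A. (1934): ``Two New Properties of Mathematical Likelihood,'' \emph{Proceedings of the Royal Society A}, 144, 285--307.

\bibitem[G\"otze(1991)]{Gotze}
G\"otze, F. (1991): ``On the Rate of Convergence in the Multivariate CLT,'' \emph{Annals of Probability}, 19, 724--739.

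\bibitem[Hahn and Klass(1980)]{HahnKlass}
Hahn, M. G. and M. J. Klass (1980): ``Matrix Normalization of Sums of Random Vectors in the Domain of Attraction of the Multivariate Normal,'' \emph{Annals of Probability}, 8, 262--280.

\bibitem[H\'ajek(1972)]{Hajek}
H\'ajek, J. (1972): ``Local Asymptotic Minimax and Admissibility in Estimation,'' \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, 1, 175--194.

\bibitem[Hill(1975)]{Hill}
Hill, B. M. (1975): ``A Simple General Approach to Inference about the Tail of a Distribution,'' \emph{Annals of Statistics}, 3, 1163--1174.

\bibitem[Huber(1973)]{Huber}
Huber, P. J. (1973): ``Robust Regression: Asymptotics, Conjectures and Monte Carlo,'' \emph{Annals of Statistics}, 1, 799--821.

\bibitem[Peng, Li, and Song(2026)]{PengLiSong}
Peng, L., S. Li, and X. Song (2026): ``Neyman Orthogonalized Specification Tests for Conditional Tail Index Models,'' arXiv:2611.07219.

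\bibitem[Portnoy(1988)]{Portnoy}
Portnoy, S. (1988): ``Asymptotic Behavior of Likelihood Methods for Exponential Families when the Number of Parameters Tends to Infinity,'' \emph{Annals of Statistics}, 16, 356--366.

\bibitem[Sasaki, Tao, and Wang(2024)]{Sasaki}
Sasaki, Y., J. Tao, and Y. Wang (2024): ``High-Dimensional Tail Index Regression,'' arXiv:2403.01318.

\bibitem[Szeg\H{o}(1928)]{Szego}
Szeg\H{o}, G. (1928): ``\"Uber einige von S. Ramanujan gestellte Aufgaben,'' \emph{Journal of the London Mathematical Society}, 3, 225--232.

\bibitem[Wang and Tsai(2009)]{WangTsai}
Wang, H. and C.-L. Tsai (2009): ``Tail Index Regression,'' \emph{Journal of the American Statistical Association}, 104, 1233--1240.

\bibitem[Yang(2025)]{Yang}
Yang, T. T. (2025): ``On the Rank Condition of Tail Index Regressions and a Comparative Study with Extremal Quantile Regression,'' arXiv:2510.01535, revised December 2026.

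\bibitem[Yohai and Maronna(1979)]{YohaiMaronna}
Yohai, V. J. and R. A. Maronna (1979): ``Asymptotic Behavior of M-Estimators for the Linear Model,'' \emph{Annals of Statistics}, 7, 258--268.

\end{thebibliography}

\end{document}
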